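# High-frequency analysis of parabolic stochastic PDEs away from the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic stochastic PDE with stochastic volatility is sampled $n$ times on a fixed time interval, at one site lying at a positive distance from the support of the noise. The observed path is smooth, so the usual limit theorems for power variations degenerate. We show that this sensor nevertheless recovers the volatility at the nearest point of the support, with a stable central limit theorem at the usual rate $\sqrt n$. It also identifies the diffusivity, at rate $n$, and, if the spatial profile of the volatility is known, the damping, at rate $\sqrt{\log n}$. A single sensor inside a homogeneous noise of unknown strength can do neither. The results hold in every dimension, for white and for Riesz noise. We prove that all three rates are optimal, that our estimators come arbitrarily close to the optimal constants, and that the volatility behind the nearest point cannot be recovered.

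## 1. Introduction

In many diffusive systems, randomness enters at one place and is measured at another. In cable models of a neuron, for example, a noisy current acts on a dendrite while the potential of interest is that of the soma [22]. A standard description of such systems is the stochastic PDE

$$\partial_tY(t,x)=\frac\kappa2\Delta Y(t,x)-\lambda Y(t,x)+\sigma(t,x)\dot W(t,x),\qquad (t,x)\in\mathbb R\times\mathbb R^d.\tag{1.1}$$

Here $\kappa>0$ is the diffusivity, $\lambda>0$ the damping rate, $\dot W$ a Gaussian noise, and $\sigma$ a predictable random field, the stochastic volatility. We are interested in the case where $\sigma$ vanishes around the place of measurement.

### 1.1. Objective and related literature

Suppose that one path of $Y$ is recorded at fixed sites and at the times $j\Delta_n\in[0,T]$, where $\Delta_n\to0$. Chong [4] proved laws of large numbers and stable central limit theorems for variation functionals of such data. The limits obtained at a site involve the volatility at that site only [4, Remark 2.2]. Moreover, if $\sigma$ is constant, a single site cannot separate $\sigma$ from $\kappa$, and $\lambda$ cannot be estimated consistently [4, Section 2.3]. Related theories cover deterministic volatility [2, 6, 9], multiplicative noise [5, 13] and local averages [1]. All of them use the roughness that the noise creates where it is measured.

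We ask what a sensor can learn if the noise does not reach it. Its path is then infinitely differentiable, and the normalized power variations of [4] tend to zero. To our knowledge, it has not been studied whether such data, on a fixed time interval, allow consistent estimation of any parameter of (1.1).

Three lines of work are close to this question.

First, the exponential decay of the resolvent encodes distances. This goes back to Varadhan [20], and Ikehata's enclosure method [10] uses it to locate deterministic heat sources.

Second, there is a literature on inverse random source problems. Fu and Zhang [8] observe a diffusion at one point outside the source, but their data are moments of the solution, which requires many realizations. For time-harmonic waves, averaging over frequencies can replace averaging over realizations [12, 14]. We borrow this idea.

Third, tapered periodograms [7] have been used under infill asymptotics since Stein [19]. Castruccio [3] regresses them on the terms of a high-frequency expansion of the spectral density, and obtains a logarithmic rate in the borderline case; see also [17]. Our estimators are of this regression type. The theory in [3], however, concerns stationary Gaussian fields whose spectral density is comparable to a power. Our observations are neither Gaussian nor stationary, and their spectrum decays faster than every power.

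### 1.2. Results and methodology

Let $r$ be the distance from the sensor to the noise, and put $\theta=2r/\sqrt\kappa$. Take $d=1$, white noise and $\sigma=\rho_0\mathbf 1_{[r,\infty)}$ as an illustration. The spectral density of $Y(\cdot,0)$ then has the logarithm

$$\log\frac{\rho_0^2}{8\pi\sqrt\kappa}-\frac32\log\omega-\theta\sqrt\omega-\frac{\theta\lambda}{2\sqrt\omega}+O(\omega^{-1}).$$

With $n$ observations, the frequencies up to order $n$ are accessible. On this range the functions $1$, $\sqrt\omega$ and $1/\sqrt\omega$ have $L^2$-norms of order $\sqrt n$, $n$ and $\sqrt{\log n}$. We prove that these are the optimal rates for volatility, diffusivity and damping, and that they are attained under stochastic volatility in any dimension.

Theorem 2.1 recovers $\theta$ and the relative volatility without knowledge of any model parameter. Theorem 2.2 is the central limit theorem, and Theorem 2.4 turns it into estimators. Theorems 2.7 and 2.8 are the lower bounds.

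The signal at frequency $\omega$ has size about $e^{-\theta\sqrt\omega/2}$, so leakage from low frequencies must be suppressed at a faster rate. A Gevrey taper achieves this. The same rapid decay makes aliasing negligible below the Nyquist frequency. Each Fourier coefficient then becomes a stochastic integral over a thin layer around the nearest noisy point. We apply Itô's formula to its square, as in the Fourier method of Malliavin and Mancino [15]. A bias of the same order as the fluctuations remains, but it has the shape $\omega^{-1/2}$ and is removed by one linear constraint on the frequency weights.

As in [4], the observations are exact. This is essential for our rates, because the highest frequencies we use have exponentially small amplitude. We do not treat measurement errors.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, $|\cdot|_2$ for that of $L^2(\mathbb R)$, and $\hat\varphi(\nu)=\int\varphi(t)e^{-i\nu t}dt$. Positive constants $c,C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. All estimates are uniform for $(\kappa,\lambda)$ in compact subsets of $(0,\infty)^2$.

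## 2. Model and main results

Let $W$ be a Gaussian noise on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb R},\mathbb P)$ that is white in time with respect to the filtration. Its spatial covariance is either $F(dx)=c_\alpha|x|^{-\alpha}dx$ with $0<\alpha<d$ and a fixed $c_\alpha>0$, or $F=\delta_0$, in which case we put $\alpha=d$. For complex functions on $\mathbb R^d$, set

$$\langle f,g\rangle=\iint f(y)\overline{g(y-x)}\,dy\,F(dx),\qquad\|f\|^2=\langle f,f\rangle,$$

and let $\mathcal H$ be the associated Hilbert space. Note that $|f|\le g$ implies $\|f\|\le\|g\|$.

The sensor sits at the origin. We write $\sigma(t,y)=\psi(y)\rho(t,y)$, with a deterministic profile $\psi$ and a real random field $\rho$. We observe $Y(j\Delta_n)$ for $j\Delta_n\in[0,T]$, where

$$Y(t)=\int_{-\infty}^t\int_{\mathbb R^d}G(t-s,y)\psi(y)\rho(s,y)\,W(ds,dy),\qquad G(t,y)=(2\pi\kappa t)^{-\frac d2}e^{-\frac{|y|^2}{2\kappa t}-\lambda t}\mathbf 1_{t>0},\tag{2.1}$$

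is the mild solution of (1.1) at the origin, in the sense of [21].

**Assumption A.**

* **A1.** The real Borel function $\psi$ is bounded and vanishes outside a closed set $K\not\ni0$. Exactly one point $y^*$ of $K$ is closest to the origin. We choose orthogonal coordinates $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$ with $y^*=(r,0)$ and $r>0$.
* **A2.** Near $y^*$, we have $K=\{y_1\ge r+b(y')\}$ and $\psi(y)=(y_1-r-b(y'))^m\mathbf 1_K(y)$. Here $m\ge0$, $b\in C^3$, $b(0)=0$, $\nabla b(0)=0$, and $\nabla^2b(0)+r^{-1}\mathrm{Id}$ is positive definite. If $d=1$, then $y'$ and $b$ are absent.
* **A3.** The field $\rho$ is predictable with $\sup_{t\le T,\,y}\|\rho(t,y)\|_4<\infty$. The process $\rho_*(t)=\rho(t,y^*)$ is $L^4$-continuous on $[0,T]$, and $\sup_{t\in[0,T]}\|\rho(t,y)-\rho_*(t)\|_4\to0$ as $y\to y^*$.

The conditions on $K$ hold for every exterior sensor position if $K$ is a convex set with nonempty interior and $C^3$ boundary. If $m=0$, then $\rho_*(t)=\sigma(t,y^*)$. If $m>0$, then $\sigma$ decays to zero at $y^*$ and $\rho_*$ is its leading coefficient. Since $G(t,y)\lesssim e^{-\lambda t/2-c|y|}$ on $K$, the integral (2.1) exists for all $\alpha\le d$, even when (1.1) has no function-valued solution inside $K$.

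### 2.1. Limit theorems for tapered periodograms

A *taper* is a real function $\varphi\in C_c^\infty((0,T))$ with $\sup|\varphi^{(j)}|\le C^{j+1}(j!)^{3/2}$ for all $j\ge0$. An example is $\exp(-(t-t_0)^{-2}-(t_1-t)^{-2})\mathbf 1_{(t_0,t_1)}(t)$ with $0<t_0<t_1<T$. Tapers form a vector space that is closed under differentiation and dense in $L^4(0,T)$. Repeated integration by parts gives, on every horizontal strip,

$$|\hat\varphi(\nu)|\lesssim\exp(-c|\nu|^{2/3}).\tag{2.2}$$

Our statistics and our target are

$$D_n(\omega)=\Delta_n\sum_j\varphi(j\Delta_n)e^{-i\omega j\Delta_n}Y(j\Delta_n),\qquad V=V(\varphi)=\int_0^T\varphi^2(t)\rho_*^2(t)\,dt.$$

For $\omega>0$, we put $\beta=\sqrt{\omega/\kappa}$ and $k=(1+i)\beta$ throughout, and define

$$\gamma_\omega(y)=\kappa^{-1}(2\pi|y|)^{-\frac{d-1}2}k^{\frac{d-3}2}e^{-k|y|},\qquad S_\theta(\omega)=\|\psi\gamma_\omega\|^2.\tag{2.3}$$

We use $\theta=2r/\sqrt\kappa$ in place of $\kappa$ as the parameter. Given $\psi$ and $F$, the normalizing factor $S_\theta$ is a known function of $\theta$, and it does not involve $\lambda$.

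**Theorem 2.1** (Law of large numbers). *Let $E_n(\varphi)=\int_{1/\Delta_n}^{2/\Delta_n}|D_n(\omega)|^2d\omega$. Under Assumption A,*

$$E_n(\varphi)\Big/\int_{1/\Delta_n}^{2/\Delta_n}S_\theta(\omega)\,d\omega\ \xrightarrow{L^1}\ V(\varphi).$$

*Consequently, on $\{V(\varphi)>0\}$ and for any further taper $\chi$,*

$$-\sqrt{\Delta_n}\log E_n(\varphi)\xrightarrow{\mathbb P}\theta,\qquad\frac{E_n(\chi)}{E_n(\varphi)}\xrightarrow{\mathbb P}\frac{V(\chi)}{V(\varphi)}.\tag{2.4}$$

The statistics in (2.4) can be computed without knowing $d,\alpha,\kappa,\lambda$ or $\psi$. For the central limit theorem we need a second-order expansion of $\rho$ at the single point $y^*$.

**Assumption B.** There are measurable processes $\rho_1$ and $\rho_2$, bounded in $L^2$, such that, uniformly in $t\in[0,T]$ as $y\to y^*$,

$$\big\|\rho(t,y)-\rho_*(t)-\rho_1(t)\cdot(y-y^*)-(y-y^*)^\top\rho_2(t)(y-y^*)\big\|_2=o(|y-y^*|^2).$$

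Let $\mathcal W$ be the space of bounded real Borel functions with compact support in $(0,\pi)$. For $w\in\mathcal W$ and $\vartheta>0$, set

$$Q_n(w,\vartheta)=\int_0^\pi w(u)\frac{|D_n(u/\Delta_n)|^2}{S_\vartheta(u/\Delta_n)}\,du,\qquad\mathcal C=2\pi\int_0^T\varphi^4(t)\rho_*^4(t)\,dt.$$

Let $Z$ be an isonormal process on $L^2(0,\pi)$, defined on an extension of the probability space and independent of $\mathcal F$. We write $\xrightarrow{\rm st}$ for stable convergence in law [11, Section 2.2].

**Theorem 2.2** (Central limit theorem). *Under Assumptions A and B, there is a random variable $\mathcal B$, not depending on $w$, such that jointly for finitely many $w\in\mathcal W$,*

$$\Delta_n^{-1/2}\Big(Q_n(w,\theta)-V\int_0^\pi w(u)\,du\Big)\ \xrightarrow{\rm st}\ \sqrt\kappa\,\mathcal B\int_0^\pi\frac{w(u)}{\sqrt u}\,du+\sqrt{\mathcal C}\,Z(w).$$

**Remark 2.3.**

1. The volatility may depend on $W$, and no Hölder or semimartingale condition in time is imposed.
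2. The bias $\mathcal B$, given in (3.4), collects the effects of damping, of the travel time to the sensor, and of the spatial variation of $\rho$. It drops out if $\int w(u)u^{-1/2}du=0$. Such weights are dense in $L^2(0,\pi)$, because $u^{-1/2}\notin L^2(0,\pi)$.
3. If $\kappa$ is known, choose such a weight with $\int w=1$ and close to $1/\pi$. Then $V$ is estimated without asymptotic bias and with variance arbitrarily close to $2\int\varphi^4\rho_*^4\,dt$. For comparison, the realized variance at a site inside a white noise has the constant $2.357\ldots$ in place of $2$ [4, Example 2.11].

### 2.2. Estimation of volatility, diffusivity and damping

Now let $\psi$ and $F$ be known, and $\kappa,\lambda,\rho$ unknown. Fix a compact interval $\Theta\subset(0,\infty)$ with $\theta$ in its interior. Let $w_-=2\cdot\mathbf 1_{[1/2,1]}$ and $w_+=\mathbf 1_{[2,3]}$, and define the pilot estimator

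$$\tilde\theta_n=\operatorname*{arg\,min}_{\vartheta\in\Theta}\big|\log Q_n(w_+,\vartheta)-\log Q_n(w_-,\vartheta)\big|.$$

Choose $w_0,w_1\in\mathcal W$ whose integrals against $(1,\sqrt u,1/\sqrt u)$ are $(1,0,0)$ and $(0,1,0)$, respectively. Put

$$\hat V_n=\hat V_n(\varphi)=Q_n(w_0,\tilde\theta_n),\qquad\hat\theta_n=\tilde\theta_n-\sqrt{\Delta_n}\,\frac{Q_n(w_1,\tilde\theta_n)}{\hat V_n}.$$

For the damping, let $L_n=\log(1/\Delta_n)$, $a_d=(d-1)(d-3)/8$ and $\tilde\kappa_n=4r^2/\tilde\theta_n^2$. With the same pilot in all terms, define

$$\hat{\mathcal B}_n=\frac1{L_n}\int_1^{1/\Delta_n}\Big(\frac{|D_n(\omega)|^2}{S_{\tilde\theta_n}(\omega)}-\hat V_n\Big)\frac{d\omega}{\sqrt{\tilde\kappa_n\omega}},$$

$$\hat\lambda_n=\frac{a_d\tilde\kappa_n}{r^2}+\frac{\hat V_n(\varphi+\varphi')-\hat V_n(\varphi-\varphi')}{4\hat V_n}-\frac{\tilde\kappa_n\hat{\mathcal B}_n}{r\hat V_n}.$$

**Theorem 2.4.** *Suppose that Assumptions A and B hold and that $V>0$ almost surely.*

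1. *We have*
$$\Big(\Delta_n^{-1/2}(\hat V_n-V),\ \Delta_n^{-1}(\hat\theta_n-\theta)\Big)\ \xrightarrow{\rm st}\ \sqrt{\mathcal C}\,\Big(Z(w_0),\ -\frac{Z(w_1)}V\Big).$$
*In particular, $4r^2/\hat\theta_n^2$ estimates $\kappa$ at rate $\Delta_n^{-1}$.*
2. *If moreover $\rho(t,y)=\rho_*(t)$ for all $t\in[0,T]$ and all $y$, then, jointly with part 1,*
$$\sqrt{L_n}\,(\hat\lambda_n-\lambda)\ \xrightarrow{\rm st}\ \frac{2\sqrt{\mathcal C}}{\theta V}\,Z',$$
*where $Z'$ is standard normal and independent of $\mathcal F$ and $Z$.*

**Remark 2.5** (Confidence intervals). Take orthonormal $w^{(1)},\dots,w^{(N)}\in\mathcal W$ that integrate to zero against $1,\sqrt u,1/\sqrt u,w_0$ and $w_1$. Put $\hat{\mathcal C}_n=(N\Delta_n)^{-1}\sum_jQ_n(w^{(j)},\tilde\theta_n)^2$. By Theorem 2.2 and (D.1) below, $\hat{\mathcal C}_n$ converges to $\mathcal CN^{-1}\sum_jZ(w^{(j)})^2$, jointly with the estimators. Hence

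$$\frac{\hat V_n-V}{|w_0|_2(\Delta_n\hat{\mathcal C}_n)^{1/2}}\qquad\text{and}\qquad\frac{\hat V_n(\hat\theta_n-\theta)}{|w_1|_2\,\Delta_n\hat{\mathcal C}_n^{1/2}}$$

both converge to Student's $t$-distribution with $N$ degrees of freedom.

**Example 2.6.** For $d=1$, white noise and $\psi=\mathbf 1_{[r,\infty)}$, we have $S_\theta(\omega)=\frac1{4\sqrt\kappa}\omega^{-3/2}e^{-\theta\sqrt\omega}$. Suppose that $\kappa$ is known and $r$ is not, and define $S_\vartheta$ by this formula with $\kappa$ fixed. The proof of Theorem 2.4(1) uses the dependence on $\vartheta$ only through $\partial_\vartheta\log S_\vartheta=-\sqrt\omega+O(1)$. So the distance to the noise is then estimated at rate $\Delta_n^{-1}$.

### 2.3. Lower bounds

Consider the Gaussian submodel $\rho\equiv\rho_0>0$, with $\psi$ satisfying A1 and A2. Let $P^n_\eta$ be the law of the observations under the parameter $\eta=(\log\rho_0^2,\theta,\lambda)$. Put $R_n=\operatorname{diag}(\Delta_n^{1/2},\Delta_n,L_n^{-1/2})$ and

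$$\mathcal I=\frac T{2\pi}\begin{pmatrix}\pi&-\frac23\pi^{3/2}&0\\-\frac23\pi^{3/2}&\frac12\pi^2&0\\0&0&\frac14\theta^2\end{pmatrix},\qquad\mathcal I^{-1}=\frac1T\begin{pmatrix}18&24/\sqrt\pi&0\\24/\sqrt\pi&36/\pi&0\\0&0&8\pi/\theta^2\end{pmatrix}.$$

**Theorem 2.7.** *For every $\tau\in\mathbb R^3$, the Kullback–Leibler divergence satisfies*

$$\limsup_{n\to\infty}\mathrm{KL}(P^n_{\eta+R_n\tau}\,\|\,P^n_\eta)\le\tfrac12\tau^\top\mathcal I\tau.\tag{2.5}$$

*Consequently, no coordinate of $\eta$ can be estimated, locally uniformly, with an error of smaller order than the corresponding entry of $R_n$. Moreover, if $R_n^{-1}(\hat\eta_n-\eta-R_n\tau)$ converges in law to $N(0,\Sigma)$ under $P^n_{\eta+R_n\tau}$ for every $\tau$, then $\Sigma\ge\mathcal I^{-1}$.*

Since our estimates are locally uniform in the parameters, the estimator $(\log(\hat V_n/\int\varphi^2),\hat\theta_n,\hat\lambda_n)$ has this property, with

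$$\Sigma=\frac{2\pi\int\varphi^4}{(\int\varphi^2)^2}\begin{pmatrix}\int w_0^2&-\int w_0w_1&0\\-\int w_0w_1&\int w_1^2&0\\0&0&4/\theta^2\end{pmatrix}.$$

Let $\varphi$ approach $1$ in $L^4(0,T)$. Let $(w_0,w_1)$ approach the basis dual to $(1,\sqrt u)$ in the span of these two functions, which Remark 2.3(2) permits. Then $\Sigma\to\mathcal I^{-1}$, so the constants in Theorem 2.7 are sharp. In particular, not knowing $\kappa$ multiplies the optimal variance for the volatility by exactly $9$.

The last theorem shows that the nearest point hides everything behind it.

**Theorem 2.8.** *Assume A1 and A2. Let $\rho^{(1)},\rho^{(2)}$ be bounded deterministic Borel functions of $y$ that agree near $y^*$ and are continuous and nonzero at $y^*$. Then the two corresponding laws of the whole path $(Y(t))_{t\in[0,T]}$ are equivalent.*

## 3. Overview of proofs

In this section we deduce Theorems 2.1 and 2.2 from four statements, which are proved in Appendix C. Appendices A and B contain the analytic estimates. The results of Sections 2.2 and 2.3 are proved in Appendix D. Assumption A is in force throughout.

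Let $h_\omega$ be the function $\psi\gamma_\omega/\gamma_\omega(y^*)$, normalized so that $\|h_\omega\|=1$. For real predictable fields $X,X'$ with bounded fourth moments, define

$$M_\omega(X)=\int_0^T\int_{\mathbb R^d}e^{-i\omega s}h_\omega(y)X(s,y)\,W(ds,dy),$$

$$U_\omega(X,X')=M_\omega(X)\overline{M_\omega(X')}-\int_0^T\langle h_\omega X(s,\cdot),h_\omega X'(s,\cdot)\rangle\,ds.$$

For a bounded function $v$ with compact support in $[1,\infty)$, put $U(v;X,X')=\int v(\omega)U_\omega(X,X')\,d\omega$. Finally, let $J_n=|D_n|^2/S_\theta$ and

$$\varphi_1=\Big(\frac{a_d}r-\frac{r\lambda}\kappa\Big)\varphi+\frac r\kappa\varphi'.\tag{3.1}$$

### 3.1. Overview of the proof of Theorem 2.1

**Step 1: Reduction to stochastic integrals.** The first lemma removes leakage and aliasing.

**Lemma 3.1.** *For every $\epsilon>0$, uniformly in $n$ and $1\le\omega\le(\pi-\epsilon)/\Delta_n$,*

$$J_n(\omega)=\int_0^T\Big(\varphi^2+\frac{\varphi\varphi_1}\beta\Big)(s)\,\|h_\omega\rho(s,\cdot)\|^2ds+U_\omega(\varphi\rho,\varphi\rho)+2\operatorname{Re}\frac{U_\omega(\varphi_1\rho,\varphi\rho)}k+O_{L^1}(\omega^{-1}).\tag{3.2}$$

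**Step 2: Averaging over frequencies.** The variables $U_\omega$ obey the same variance bound as a white noise in $\omega$.

**Lemma 3.2.** *Suppose that $\|X(s,y)\|_4\le a(y)$ and $\|X'(s,y)\|_4\le a'(y)$.*

1. *If $|h_\omega|\le H$ for all $\omega\in\operatorname{supp}v$, then $\|U(v;X,X')\|_2\lesssim|v|_2\|Ha\|\|Ha'\|$.*
2. *If $X,X',a,a'$ do not depend on $y$, then $\|U(v;X,X')\|_2\lesssim|v|_2\,aa'$.*

**Step 3: Localization at the nearest point.**

**Lemma 3.3.**

1. *For every compact $I\subset(0,\infty)$ there are functions $H_n$ with $|h_\omega|\le H_n$ for $\omega\Delta_n\in I$ and $\sup_n\|H_n\|<\infty$. They satisfy $\|H_na\|\to0$ whenever $a$ is bounded and $a(y)\to0$ as $y\to y^*$.*
2. *As $\omega\to\infty$, $\|h_\omega\rho(s,\cdot)\|^2\to\rho_*^2(s)$ in $L^1$, uniformly in $s\in[0,T]$. Under Assumption B, there is an $L^1$-bounded process $\mathfrak b$ such that, uniformly in $s\in[0,T]$,*
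$$\|h_\omega\rho(s,\cdot)\|^2=\rho_*^2(s)+\beta^{-1}\mathfrak b(s)+o_{L^1}(\beta^{-1}).\tag{3.3}$$

*Proof of Theorem 2.1.* Let $v_n$ be the probability density on $[1/\Delta_n,2/\Delta_n]$ proportional to $S_\theta$. By Lemma B.2, $S_\theta$ varies by a bounded factor on subintervals of length $\Delta_n^{-1/2}$. Hence $|v_n|_2^2\le\sup v_n\lesssim\sqrt{\Delta_n}$.

Integrate (3.2) against $v_n$. The two $U$-terms tend to zero in $L^2$ by Lemmas 3.2(1) and 3.3(1). The first term tends to $V$ in $L^1$ by Lemma 3.3(2). Finally, (2.4) follows because $\log S_\theta(\omega)=-\theta\sqrt\omega+O(\log\omega)$, again by Lemma B.2. ∎

### 3.2. Overview of the proof of Theorem 2.2

**Step 4: The core central limit theorem.** We state it for general weights, so that it also covers the estimator of $\lambda$.

**Proposition 3.4.** *Let $X$ be a real predictable process that is $L^4$-continuous on $[0,T]$. Let $v_n$ be real weights with $\sup|v_n|\to0$, $|v_n|_2\to\varsigma$, and $|v_n(\cdot+t)-v_n|_2\to0$ for every $t$. Then*

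$$U(v_n;X,X)\ \xrightarrow{\rm st}\ \varsigma\Big(2\pi\int_0^TX^4(s)\,ds\Big)^{1/2}Z_0,$$

*where $Z_0$ is standard normal and independent of $\mathcal F$.*

*Proof of Theorem 2.2.* Both sides are linear in $w$, so it suffices to treat one weight. The functions $v_n(\omega)=\sqrt{\Delta_n}\,w(\omega\Delta_n)$ satisfy the hypotheses of Proposition 3.4 with $\varsigma=|w|_2$, and $\Delta_n^{-1/2}Q_n(w,\theta)=\int v_nJ_n\,d\omega$. We insert (3.2).

The remainder contributes $O_{L^1}(\sqrt{\Delta_n})$. The third term contributes $O_{L^2}(\sqrt{\Delta_n})$ by Lemmas 3.2(1) and 3.3(1). These two lemmas, A3 and bilinearity also show that

$$U(v_n;\varphi\rho,\varphi\rho)-U(v_n;\varphi\rho_*,\varphi\rho_*)\xrightarrow{L^2}0.$$

So the second term converges stably to $\sqrt{\mathcal C}Z(w)$. By (3.3), the first term of (3.2) equals $V+\beta^{-1}\mathcal B+o_{L^1}(\beta^{-1})$, where

$$\mathcal B=\int_0^T(\varphi^2\mathfrak b+\varphi\varphi_1\rho_*^2)(s)\,ds.\tag{3.4}$$

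Since $\beta^{-1}=\sqrt{\kappa\Delta_n/u}$ at $\omega=u/\Delta_n$, the theorem follows. ∎

## Appendix A. Auxiliary results

We describe the layer around $y^*$ in the coordinates $x_\beta(y)=(\beta(y_1-r),\sqrt\beta\,y')$. Put

$$e_\beta(y)=\beta^m\psi(y)(r/|y|)^{\frac{d-1}2}e^{-(1+i)\beta(|y|-r)}.$$

Then $\psi\gamma_\omega=\beta^{-m}\gamma_\omega(y^*)e_\beta$ and $h_\omega=e_\beta/\|e_\beta\|$. Part 2 of the next lemma says that the oscillation of $e_\beta$ does not change the order of its norm.

**Lemma A.1.** *Fix $\beta_0>0$. Statements 1–3 hold uniformly in $\beta\ge\beta_0$.*

1. *For every $c_1>0$ there is $c>0$ with $\beta^m|\psi(y)|e^{-c_1\beta(|y|-r)}\lesssim e^{-c|x_\beta(y)|}$.*
2. *For every $c>0$, we have $\|e^{-c|x_\beta|}\|\asymp\|e_\beta\|$.*
3. *We have $\|\partial_\beta e_\beta\|\lesssim\|e_\beta\|/\beta$.*
4. *Let $p_j(y)=(y-y^*)_j$. Then $\beta\langle p_jh_\omega,h_\omega\rangle$, $\beta\langle p_jp_lh_\omega,h_\omega\rangle$ and $\beta\langle p_jh_\omega,p_lh_\omega\rangle$ have finite limits as $\beta\to\infty$.*

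*Proof.* (1) For $y\in K$ near $y^*$, let $t=y_1-r-b(y')\ge0$. By A2,

$$|y|-r=t+b(y')+\frac{|y'|^2}{|y|+y_1}\ge t+c|y'|^2.$$

On the rest of $K$, we have $|y|-r\ge c(1+|y|)$ by A1. Hence, on all of $K$,

$$|\psi(y)|\lesssim(|y|-r)^m\qquad\text{and}\qquad|y|-r\ge c\big(|y_1-r|+\min(|y'|^2,|y'|)\big).$$

The second bound gives $\beta(|y|-r)\ge c(|x_\beta(y)|-1)$, and the claim follows.

(2) Let $\mu_\beta$ be the image of $F$ under $(y_1,y')\mapsto(\beta y_1,\sqrt\beta y')$, normalized to give mass one to $[-1,1]^d$. There is $z_\beta>0$ such that

$$\langle f\circ x_\beta,g\circ x_\beta\rangle=z_\beta[f,g]_\beta,\qquad[f,g]_\beta=\int f\star g\,d\mu_\beta,\qquad(f\star g)(\xi)=\int f(x)\overline{g(x-\xi)}\,dx.$$

By homogeneity, $\mu_\beta([-t,t]^d)=t^{d-\alpha}$ for all $t$ and $\beta$. As $\beta\to\infty$, $\mu_\beta$ converges vaguely to a measure $\mu_\infty$ that is a positive multiple of

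$$|x'|^{-\alpha}dx_1dx'\quad(\alpha<d-1),\qquad|x_1|^{d-1-\alpha}dx_1\,\delta_0(dx')\quad(d-1\le\alpha<d),\qquad\delta_0\quad(\alpha=d).$$

This is clear if $d=1$ or $\alpha=d$. Otherwise, the density of $\mu_\beta$ is proportional to $(x_1^2/\beta+|x'|^2)^{-\alpha/2}$. For $\alpha<d-1$, use monotone convergence. For $\alpha>d-1$, substitute $x'=|x_1|\zeta/\sqrt\beta$. For $\alpha=d-1$, the integral over $|x'|\le\epsilon$ is $C\log\beta+O_\epsilon(1+|\log|x_1||)$, with $C$ independent of $\epsilon$.

Suppose that $f_\beta\to f$ and $g_\beta\to g$ almost everywhere, with $|f_\beta|,|g_\beta|\lesssim e^{-c|x|}$. Then $f_\beta\star g_\beta$ converges uniformly to the continuous function $f\star g$, and is $O(e^{-c|\xi|/2})$. Therefore

$$[f_\beta,g_\beta]_\beta\to[f,g]_\infty.\tag{A.1}$$

Write $e_\beta=\Psi_\beta\circ x_\beta$. By part 1, $|\Psi_\beta|\lesssim e^{-c|x|}$. Almost everywhere,

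$$\Psi_\beta(x)\to\Psi(x)=(x_1-q(x'))_+^m\,\Phi(x),\qquad\Phi(x)=e^{-(1+i)(x_1+|x'|^2/(2r))},$$

where $q(x')=\frac12x'^\top\nabla^2b(0)x'$ and $t_+^0=\mathbf 1_{t\ge0}$. For every $x'$,

$$\int\Psi(x)\,dx_1=\Gamma(m+1)(1+i)^{-m-1}\Phi(q(x'),x')\ne0.$$

Since Riesz kernels are strictly positive definite, this gives $[\Psi,\Psi]_\infty>0$ for each of the limit measures. By (A.1), both squared norms in part 2 are asymptotic to positive multiples of $z_\beta$. On compact $\beta$-intervals, both are continuous and positive.

(3) We have $\beta\,\partial_\beta e_\beta=(m-(1+i)\beta(|y|-r))e_\beta$. Apply parts 1 and 2.

(4) In the new coordinates, $\beta p_1=x_1$ and $\sqrt\beta p_j=x_j$ for $j\ge2$. So (A.1) covers every case except the convergence of $\sqrt\beta[x_j\Psi_\beta,\Psi_\beta]_\beta$ for $j\ge2$.

For this case, we may restrict $\psi$ to a small cube centered at $y^*$, which changes $\Psi_\beta$ by $O(e^{-c\sqrt\beta-c|x|})$. Then $\Psi_\beta=(x_1-q_\beta(x'))_+^m\Phi_\beta$, where $q_\beta(x')=\beta b(x'/\sqrt\beta)$, and $\Phi_\beta$ is even in $x'$ and tends to $\Phi$ locally uniformly. Let $\check\Psi_\beta(x)=\Psi_\beta(x_1,-x')$ and $\Lambda_\beta=\sqrt\beta(\Psi_\beta-\check\Psi_\beta)$. Since $\mu_\beta$ is invariant under this reflection,

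$$2\sqrt\beta\,[x_j\Psi_\beta,\Psi_\beta]_\beta=[x_j\Lambda_\beta,\Psi_\beta]_\beta+[x_j\check\Psi_\beta,\Lambda_\beta]_\beta.\tag{A.2}$$

The function $\sqrt\beta(q_\beta(x')-q_\beta(-x'))$ is $O(|x'|^3)$ and tends to $2q_3(x')$, where $q_3$ is the cubic Taylor term of $b$. Integrating first in $x_1$, we find that $\sup_\beta\int e^{c|x|}|\Lambda_\beta|\,dx<\infty$, and that $\Lambda_\beta\,dx$ converges weakly to the measure $-2q_3\,\Phi\,\partial_{x_1}(x_1-q)_+^m$. In particular, the two $\star$-products in (A.2) are $O(e^{-c|\xi|})$. There are three cases.

If $m>0$, then $\Psi$ is continuous and $\Psi_\beta\to\Psi$ locally uniformly. The two products then converge along every sequence $\xi_\beta\to\xi$, so (A.2) converges.

If $m=0$ and $\alpha<d$, the limit measure lives on $\Pi=\{x_1=q(x')\}$ and has a density in $x'$. Off $\Pi$, the convergence $\Psi_\beta\to\Psi$ is locally uniform. For $\xi_1\neq0$, the equation $q(x'\pm\xi')=q(x')\pm\xi_1$ is affine in $x'$ and does not hold identically, so it holds on a null set only. Hence the products converge along every sequence $\xi_\beta\to\xi$ with $\xi_1\ne0$. As $\mu_\infty(\{\xi_1=0\})=0$, the extended continuous mapping theorem shows that (A.2) converges.

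If $m=0$ and $\alpha=d$, the left side of (A.2) equals $\int x_j\overline{\Phi_\beta}\Lambda_\beta\,dx$, which converges. ∎

## Appendix B. Heat kernel estimates

For $\operatorname{Re}z\ge-\lambda/2$, let $k_z=\sqrt{2(z+\lambda)/\kappa}$. Then $|\arg k_z|<\pi/4$, and $|k_z|$ is bounded away from zero. With $\mathsf K$ the modified Bessel function of the second kind, [16, (10.32.10)] gives

$$g_z(y):=\int_0^\infty e^{-zt}G(t,y)\,dt=\frac2\kappa(2\pi)^{-\frac d2}\Big(\frac{k_z}{|y|}\Big)^{\frac d2-1}\mathsf K_{\frac d2-1}(k_z|y|).$$

By Hankel's expansion [16, (10.40.2)], uniformly in such $z$ and in $|y|\ge r$,

$$g_z(y)=\kappa^{-1}(2\pi|y|)^{-\frac{d-1}2}k_z^{\frac{d-3}2}e^{-k_z|y|}\Big(1+\frac{a_d}{k_z|y|}+O(|k_z|^{-2})\Big).\tag{B.1}$$

In particular, $|g_z(y)|\lesssim e^{-c|y|}$.

**Lemma B.1.** *For large $\omega$, $|y|\ge r$, $|\nu|\le\omega/4$ and $-\lambda/2\le\operatorname{Im}\nu\le0$,*

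$$\Big|g_{i(\omega-\nu)}(y)-\gamma_\omega(y)\Big(1+\frac1k\Big(\frac{a_d}r-\frac{r(\lambda-i\nu)}\kappa\Big)\Big)\Big|\lesssim\frac{e^{C\sqrt{|\nu|}}}\omega\,|\gamma_\omega(y^*)|\,e^{-\beta(|y|-r)/4}.$$

*Proof.* Put $z=i(\omega-\nu)$ and $\zeta=2(\lambda-i\nu)/\kappa$. Then $k_z^2=k^2+\zeta$ and $|\zeta|\le|k|^2/3$. Hence $\operatorname{Re}k_z\ge|k_z|/\sqrt2\ge\beta/2$, and $\delta=k_z-k$ satisfies

$$\delta=\frac\zeta{2k}+O(|\zeta|^2\beta^{-3}),\qquad|\delta|\lesssim|\zeta|/\beta\lesssim\sqrt{|\zeta|}.$$

By Taylor's formula,

$$\big|e^{-k_z|y|}-e^{-k|y|}(1-\delta|y|)\big|\le|\delta|^2|y|^2e^{-\min(\beta,\operatorname{Re}k_z)|y|}\le|\delta|^2|y|^2e^{|\delta|r}e^{-\beta r}e^{-\beta(|y|-r)/2}.$$

Insert this into (B.1), together with $k_z/k=1+O(|\zeta|/\omega)$. The term of relative order $1/k$ is $(a_d/|y|-\zeta|y|/2)/k$. Replacing $|y|$ by $r$ in it costs $O((1+|\zeta|)\,\omega^{-1}\beta(|y|-r))$. All polynomial factors in $|\zeta|$, $|y|$ and $\beta(|y|-r)$ are absorbed by the exponentials in the asserted bound. ∎

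Let $f(\omega)=(2\pi)^{-1}\|\psi g_{i\omega}\|^2$. By Plancherel's theorem, this is the spectral density of $Y$ when $\rho\equiv1$. It is even, positive, and continuously differentiable in $(\omega,\theta,\lambda)$.

**Lemma B.2.** *We have $2\pi f(\omega)/S_\theta(\omega)\to1$ as $\omega\to\infty$. For $\omega\ge1$,*

$$\partial_\omega\log f=-\frac\theta{2\sqrt\omega}+O(\omega^{-1}),\qquad\partial_\theta\log f=-\sqrt\omega+O(1),\qquad\partial_\lambda\log f=-\frac\theta{2\sqrt\omega}+O(\omega^{-1}).$$

*The first two formulas also hold for $S_\theta$. In particular, for $1\le\omega\le\omega'$,*

$$\frac{f(\omega')}{f(\omega)}+\frac{S_\theta(\omega')}{S_\theta(\omega)}\lesssim e^{-\frac\theta2(\sqrt{\omega'}-\sqrt\omega)}.\tag{B.2}$$

*Proof.* We have $S_\theta=C\kappa^{-2}\beta^{d-3-2m}e^{-2r\beta}\|e_\beta\|^2$ and $2r\beta=\theta\sqrt\omega$. So the formulas for $S_\theta$ follow from Lemma A.1(3). Lemma B.1 with $\nu=0$ and Lemma A.1(1)–(2) give $2\pi f/S_\theta\to1$.

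For the derivatives of $f$, it suffices to consider large $\omega$. With $z=i\omega$, the function $\kappa g_z$ depends on $(\omega,\theta,\lambda)$ only through $k_z$. The identity $(t^p\mathsf K_p(t))'=-t^p\mathsf K_{p-1}(t)$ and Hankel's expansion show that its logarithmic derivative in $k_z$ is

$$-|y|+O(\beta^{-1})=-r+O\big(\beta^{-1}(1+\beta(|y|-r))\big).$$

By Lemma A.1(1)–(2), each of the three partial derivatives $\partial$ therefore satisfies

$$\partial\log(\kappa^2f)=-2r\operatorname{Re}\partial k_z+O(|\partial k_z|/\beta).$$

It remains to insert $\partial_\omega k_z=i/(\kappa k_z)$, $\partial_\theta k_z=k_z/\theta$, $\partial_\lambda k_z=1/(\kappa k_z)$ and $k_z=k+O(1/\beta)$. ∎

## Appendix C. Details for the proofs of Theorems 2.1 and 2.2

*Proof of Lemma 3.1.* Let $D(\omega)=\int\varphi(t)e^{-i\omega t}Y(t)\,dt$. The stochastic Fubini theorem and Fourier inversion on the line $\mathbb R-i\lambda/2$ give

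$$D(\omega)=\int_{-\infty}^T\int_{\mathbb R^d}e^{-i\omega s}A_\omega(s,y)\psi(y)\rho(s,y)\,W(ds,dy),$$

where

$$A_\omega(s,y)=\int_0^\infty\varphi(s+t)e^{-i\omega t}G(t,y)\,dt=\frac1{2\pi}\int_{\mathbb R-i\lambda/2}\hat\varphi(\nu)e^{i\nu s}g_{i(\omega-\nu)}(y)\,d\nu.$$

If $g_{i(\omega-\nu)}$ is replaced by its approximation from Lemma B.1, the last integral becomes exactly $\gamma_\omega(y)(\varphi(s)+\varphi_1(s)/k)$. For $|\nu|>\omega/4$, both $g_{i(\omega-\nu)}$ and its approximation are $O((1+|\nu|)e^{-c|y|})$. By (2.2), $e^{C\sqrt{|\nu|}}|\hat\varphi(\nu)|$ is integrable. So for large $\omega$ and $|y|\ge r$,

$$\Big|A_\omega(s,y)-\gamma_\omega(y)\Big(\varphi(s)+\frac{\varphi_1(s)}k\Big)\Big|\lesssim e^{\lambda s/2}\Big(\omega^{-1}|\gamma_\omega(y^*)|e^{-\beta(|y|-r)/4}+e^{-c\omega^{2/3}-c|y|}\Big).$$

We apply the Itô isometry, Lemma A.1(1)–(2), and the bound $S_\theta(\omega)\ge ce^{-C\sqrt\omega}$ from Lemma B.2. This yields

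$$\frac{D(\omega)}{\sqrt{S_\theta(\omega)}}=\frac{\gamma_\omega(y^*)}{|\gamma_\omega(y^*)|}\Big(M_\omega(\varphi\rho)+\frac{M_\omega(\varphi_1\rho)}k\Big)+O_{L^2}(\omega^{-1}),\tag{C.1}$$

where both $M_\omega$-terms are bounded in $L^2$. On bounded subsets of $[1,\infty)$, (C.1) is trivial. In particular, $\|D(\pm\omega)\|_2^2\lesssim S_\theta(\omega)$ for all $\omega\ge1$.

For $y\in K$, the function $t\mapsto\varphi(t)G(t-s,y)$ is smooth with compact support. Poisson summation, applied to the integrands, gives $D_n(\omega)=\sum_{l\in\mathbb Z}D(\omega_l)$, where $\omega_l=\omega+2\pi l/\Delta_n$. If $1\le\omega\le(\pi-\epsilon)/\Delta_n$ and $l\ne0$, then $\sqrt{|\omega_l|}-\sqrt\omega\ge c\sqrt{|l|/\Delta_n}$. By (B.2),

$$\sum_{l\ne0}\|D(\omega_l)\|_2\lesssim e^{-c/\sqrt{\Delta_n}}\sqrt{S_\theta(\omega)}.$$

So (C.1) also holds for $D_n$. Taking squared moduli and using $2\operatorname{Re}(1/k)=1/\beta$, we obtain (3.2). ∎

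*Proof of Lemma 3.2.* By Itô's product formula and the stochastic Fubini theorem, $U(v;X,X')$ is a sum of two iterated integrals. They are estimated in the same way, so we treat only

$$\int_0^T\int_{\mathbb R^d}X(s,y)\,\Xi(s,y)\,W(ds,dy),\qquad\Xi(s,y)=\int_0^s\int_{\mathbb R^d}\ell(s-t,y,z)X'(t,z)\,W(dt,dz),\tag{C.2}$$

where $\ell(t,y,z)=\int v(\omega)e^{-i\omega t}h_\omega(y)\overline{h_\omega(z)}\,d\omega$.

(1) Plancherel's theorem gives $|\ell(\cdot,y,z)|_2\le\sqrt{2\pi}\,|v|_2H(y)H(z)$. The Burkholder–Davis–Gundy, Minkowski and Cauchy–Schwarz inequalities then yield

$$\|\Xi(s,y)\|_4^2\lesssim\iint|\ell(\cdot,y,z)|_2\,|\ell(\cdot,y,z-x)|_2\,a'(z)a'(z-x)\,dz\,F(dx)\lesssim|v|_2^2H(y)^2\|Ha'\|^2.$$

Hence $\|X(s,y)\Xi(s,y)\|_2\lesssim|v|_2\|Ha'\|H(y)a(y)$. The Itô isometry applied to (C.2) gives the claim.

(2) View $\ell(t)$ as an element of $\mathcal H\otimes\mathcal H$. Since $\|h_\omega\|=1$, Plancherel's theorem gives $\int\|\ell(t)\|^2dt=2\pi|v|_2^2$. Now $\Xi(s,\cdot)$ is an $\mathcal H$-valued stochastic integral whose integrand has Hilbert–Schmidt norm $|X'(t)|\,\|\ell(s-t)\|$. The Burkholder–Davis–Gundy inequality in Hilbert space gives $\mathbb E[\|\Xi(s,\cdot)\|^4]^{1/4}\lesssim a'|v|_2$. The claim follows, since the second moment of (C.2) is $\int_0^T\mathbb E[X^2(s)\|\Xi(s,\cdot)\|^2]\,ds$. ∎

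*Proof of Lemma 3.3.* (1) Let $\beta_n=\Delta_n^{-1/2}$. Lemma A.1(3) shows that $\|e_\beta\|\asymp\|e_{\beta_n}\|$ for $\beta\asymp\beta_n$. By Lemma A.1(1)–(2), we may take $H_n=Ce^{-c|x_{\beta_n}|}/\|e_{\beta_n}\|$. For $\beta\ge1$ we have $|y-y^*|\le|x_\beta(y)|/\sqrt\beta$. Hence $\sup_ye^{-c|x_\beta(y)|/2}|a(y)|\to0$, the supremum being over $y\ne y^*$. Together with Lemma A.1(2), this gives $\|H_na\|\to0$.

(2) If $\|X(y)\|_2\le a(y)$, then $\mathbb E[\|h_\omega X\|^2]\le\|\,|h_\omega|a\|^2$. By A3 and the argument for part 1, $\|h_\omega(\rho(s,\cdot)-\rho_*(s))\|\to0$ in $L^2$, uniformly in $s$. This proves the first claim.

Under Assumption B, write $\rho=\rho_*+X_1+X_2+X_3$, with the linear term $X_1$, the quadratic term $X_2$ and the remainder $X_3$. Then $\|X_3(s,y)\|_2\le a(y)|y-y^*|^2$ for a function $a$ as in part 1. The same argument shows that, in $L^2$,

$$\|h_\omega X_1\|=O(\beta^{-1/2}),\qquad\|h_\omega X_2\|=O(\beta^{-1}),\qquad\|h_\omega X_3\|=o(\beta^{-1}).$$

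Therefore

$$\|h_\omega\rho\|^2=\rho_*^2+2\rho_*\operatorname{Re}\langle h_\omega(X_1+X_2),h_\omega\rangle+\|h_\omega X_1\|^2+o_{L^1}(\beta^{-1}),$$

and (3.3) follows from Lemma A.1(4). ∎

*Proof of Proposition 3.4.* By Lemma 3.2(2), $L^4$-continuity and the approximation theorem for stable convergence [11, Proposition 2.2.4], we may assume that $X=\sum_jX_j\mathbf 1_j$. Here $\mathbf 1_j$ is the indicator of $(t_{j-1},t_j]$ for a finite partition of $[0,T]$, and $X_j\in L^4(\mathcal F_{t_{j-1}})$. Then

$$U(v_n;X,X)=\sum_{j,l}X_jX_lZ_n^{jl},\qquad Z_n^{jl}=U(v_n;\mathbf 1_j,\mathbf 1_l).$$

The variables $M_\omega(\mathbf 1_j)$ are Gaussian, and Wick's formula gives

$$\begin{aligned}\mathbb E|Z_n^{jl}|^2={}&\int\hat{\mathbf 1}_j(t)\overline{\hat{\mathbf 1}_l(t)}\int v_n(\omega)v_n(\omega-t)|\langle h_\omega,h_{\omega-t}\rangle|^2\,d\omega\,dt\\&+\mathbf 1_{j=l}\int|\hat{\mathbf 1}_j(t)|^2\int v_n(\omega)v_n(t-\omega)|\langle h_\omega,\overline{h_{t-\omega}}\rangle|^2\,d\omega\,dt.\end{aligned}$$

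Both inner integrals are bounded by $|v_n|_2^2$. For fixed $t$, the second is at most $|t|\sup v_n^2\to0$. The first tends to $\varsigma^2$. Indeed, $|v_n(\cdot-t)-v_n|_2\to0$, the $L^2$-mass of $v_n$ leaves every bounded set, and $\|h_\omega-h_{\omega-t}\|\to0$ as $\omega\to\infty$ by Lemma A.1(3). By dominated convergence and Parseval's identity,

$$\mathbb E|Z_n^{jl}|^2\to2\pi\varsigma^2(t_j-t_{j-1})\mathbf 1_{j=l}.$$

So only the diagonal terms matter, and these are independent. Each $Z_n^{jj}$ belongs to the second Wiener chaos. Its kernel is the quadratic form

$$\phi\mapsto\int v_n(\omega)\Big|\int_{t_{j-1}}^{t_j}e^{-i\omega s}\langle h_\omega,\phi(s)\rangle\,ds\Big|^2d\omega$$

on real $\phi\in L^2(\mathbb R;\mathcal H)$. By Plancherel's theorem, its operator norm is at most $2\pi\sup|v_n|\to0$. Thus $Z_n^{jj}$ is a weighted sum of independent centered $\chi_1^2$-variables whose largest weight tends to zero, so it is asymptotically normal.

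For the same reason, projecting the kernel off finitely many fixed directions changes $Z_n^{jj}$ by $o_{L^2}(1)$. Hence $(Z_n^{jj})_j$ is asymptotically independent of every finite family of Wiener integrals. It therefore converges stably with respect to the $\sigma$-field generated by $W$, with an independent limit. Since $Z_n^{jj}$ is a functional of $W$, conditioning on $W$ extends this to $\mathcal F$. Consequently, $\sum_jX_j^2Z_n^{jj}$ converges stably to a mixed normal variable with conditional variance $2\pi\varsigma^2\int_0^TX^4\,ds$. ∎

## Appendix D. Proofs for Sections 2.2 and 2.3

*Proof of Theorem 2.4.* (1) Let $\Upsilon_n(\vartheta)=\log Q_n(w_+,\vartheta)-\log Q_n(w_-,\vartheta)$. By Theorem 2.2, it is well defined with probability tending to one, and $\Upsilon_n(\theta)=O_{\mathbb P}(\sqrt{\Delta_n})$. By Lemma B.2, $\Upsilon_n'\ge(\sqrt2-1)\Delta_n^{-1/2}-C$ on $\Theta$. Since $|\Upsilon_n(\tilde\theta_n)|\le|\Upsilon_n(\theta)|$, we obtain $\tilde\theta_n-\theta=O_{\mathbb P}(\Delta_n)$.

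Lemma B.2 now gives, uniformly for $1\le\omega\le\pi/\Delta_n$,

$$S_\theta(\omega)/S_{\tilde\theta_n}(\omega)=1+(\tilde\theta_n-\theta)\sqrt\omega+O_{\mathbb P}(\Delta_n).$$

Apply Theorem 2.2 to the weights $|w|$ and $w\sqrt u$. For every taper and every $w\in\mathcal W$, we find

$$Q_n(w,\tilde\theta_n)=Q_n(w,\theta)+\frac{\tilde\theta_n-\theta}{\sqrt{\Delta_n}}\,V\int_0^\pi w(u)\sqrt u\,du+O_{\mathbb P}(\Delta_n).\tag{D.1}$$

Hence $\hat V_n=Q_n(w_0,\theta)+O_{\mathbb P}(\Delta_n)$ and $\hat\theta_n-\theta=-\sqrt{\Delta_n}\,Q_n(w_1,\theta)/V+o_{\mathbb P}(\Delta_n)$. Theorem 2.2 completes the proof.

(2) Here $\|h_\omega\rho(s,\cdot)\|^2=\rho_*^2(s)$. So the first term of (3.2) equals $V+\mathcal B/\beta$ exactly, where

$$\mathcal B=\Big(\frac{a_d}r-\frac{r\lambda}\kappa\Big)V+\frac r{4\kappa}\big(V(\varphi+\varphi')-V(\varphi-\varphi')\big).$$

Solve this for $\lambda$ and compare with the definition of $\hat\lambda_n$. By (D.1),

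$$\hat\lambda_n-\lambda=-\frac{\tilde\kappa_n}{r\hat V_n}(\hat{\mathcal B}_n-\mathcal B)+O_{\mathbb P}(\sqrt{\Delta_n}).$$

Since $\mathbb EJ_n(\omega)\lesssim1$, replacing $(\tilde\theta_n,\tilde\kappa_n,\hat V_n)$ by $(\theta,\kappa,V)$ changes $L_n\hat{\mathcal B}_n$ by $O_{\mathbb P}(1)$. We then insert (3.2). The remainder contributes $O_{\mathbb P}(1)$ because $\int_1^\infty\omega^{-3/2}d\omega<\infty$. So does the third term, by Lemma 3.2(2). It follows that

$$\sqrt{L_n}(\hat{\mathcal B}_n-\mathcal B)=\kappa^{-1/2}U(\tilde v_n;\varphi\rho_*,\varphi\rho_*)+o_{\mathbb P}(1),\qquad\tilde v_n(\omega)=(L_n\omega)^{-1/2}\mathbf 1_{[1,1/\Delta_n]}(\omega).$$

For $w\in\mathcal W$ and $t\in\mathbb R$, the weights $\sqrt{\Delta_n}\,w(\omega\Delta_n)+t\tilde v_n(\omega)$ satisfy the hypotheses of Proposition 3.4. The inner product of the two summands is $O(L_n^{-1/2})$, so $\varsigma^2=|w|_2^2+t^2$. This gives joint convergence with an independent third limit. The constant follows from $\sqrt\kappa/r=2/\theta$. ∎

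The lower bounds rest on a pointwise estimate for exponential sums. For spectral densities of power type, this route to Hilbert–Schmidt bounds is classical; see [18] and [3]. Tapers allow us to carry it out for $f$, with the sharp constant.

**Lemma D.1.** *There is a bounded function $\mathcal N$ with $\limsup_{|\omega|\to\infty}\mathcal N(\omega)\le T/(2\pi)$ such that*

$$|p(\omega)|^2f(\omega)\le\mathcal N(\omega)\int|p|^2f$$

*for all $\omega\in\mathbb R$ and all finite sums $p(\omega)=\sum_jc_je^{i\omega t_j}$ with $t_j\in[0,T]$.*

*Proof.* Let $\chi\ge0$ be a taper with support in $(0,\epsilon)$ and integral one, and fix $\omega$. The function $\tilde p(\omega')=p(\omega')\hat\chi(\omega-\omega')$ is the Fourier transform of a function supported in an interval of length $T+\epsilon$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$|p(\omega)|^2=|\tilde p(\omega)|^2\le\frac{T+\epsilon}{2\pi}\int|\tilde p|^2.$$

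So the asserted inequality holds with

$$\mathcal N_\epsilon(\omega)=\frac{T+\epsilon}{2\pi}\sup_{t\in\mathbb R}|\hat\chi(t)|^2\frac{f(\omega)}{f(\omega-t)}.$$

By Lemma B.2, the last ratio is at most $e^{C\sqrt{|t|}}$, and it tends to one as $|\omega|\to\infty$, locally uniformly in $t$. By (2.2) and $|\hat\chi|\le1$, the function $\mathcal N_\epsilon$ is bounded and tends to $(T+\epsilon)/(2\pi)$. Take the infimum over a sequence $\epsilon\downarrow0$. ∎

If sums $p_1,p_2,\dots$ of this form are orthonormal in $L^2(f)$, then applying the lemma to $p=\sum_j\overline{p_j(\omega)}\,p_j$ gives

$$f(\omega)\sum_j|p_j(\omega)|^2\le\mathcal N(\omega).\tag{D.2}$$

*Proof of Theorem 2.7.* By scaling, assume $\rho_0=1$. Let $f_n$ be the spectral density under $\eta+R_n\tau$. By Lemma B.2,

$$\log\frac{f_n}f=\ell_n+O(\varepsilon_n),\qquad\ell_n(\omega)=\tau_1\sqrt{\Delta_n}-\tau_2\Delta_n\sqrt{|\omega|}-\frac{\tau_3\theta}{2\sqrt{L_n(1+|\omega|)}},$$

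where $\varepsilon_n(\omega)=\Delta_n+L_n^{-1/2}(1+|\omega|)^{-1}$.

Let $f^\circ$ and $f_n^\circ$ be the $2\pi/\Delta_n$-periodizations, and put $\delta_n=f_n^\circ/f^\circ-1$. Let $|\omega|\le\pi/\Delta_n$. By (B.2), the nearest alias contributes at most a constant times the term at $\omega$, and all others together contribute a fraction $O(e^{-c/\sqrt{\Delta_n}})$. Hence

$$f^\circ\lesssim f,\qquad|\delta_n(\omega)|\lesssim\sqrt{\Delta_n}+(L_n(1+|\omega|))^{-1/2}.\tag{D.3}$$

If $|\omega|\le(\pi-\epsilon)/\Delta_n$, the nearest alias is exponentially small as well. There $f^\circ/f\to1$ uniformly, and $\delta_n=\ell_n+O(\varepsilon_n)$.

Orthonormalize the functions $e^{i\omega j\Delta_n}$, $j\Delta_n\in[0,T]$, in $L^2(f)$, and call the results $p_j$. The corresponding linear transform of the data has covariance $\mathrm{Id}$ under $\eta$, and $\mathrm{Id}+\mathsf M_n$ under $\eta+R_n\tau$, where

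$$(\mathsf M_n)_{jl}=\int_{-\pi/\Delta_n}^{\pi/\Delta_n}\delta_n\,p_j\overline{p_l}\,f^\circ\,d\omega.$$

The operator norm of $\mathsf M_n$ is at most $\sup|\delta_n|\to0$. By Bessel's inequality and (D.2),

$$\|\mathsf M_n\|_{\rm HS}^2\le\int_{-\pi/\Delta_n}^{\pi/\Delta_n}\delta_n^2\,\mathcal N\,\frac{f^\circ}f\,d\omega.$$

By (D.3), bounded sets of frequencies contribute $o(1)$ to this integral, and the set $|\omega|>(\pi-\epsilon)/\Delta_n$ contributes $O(\epsilon)$. Also, $\int_{-\pi/\Delta_n}^{\pi/\Delta_n}\varepsilon_n^2\to0$. Letting $\epsilon\downarrow0$, we obtain

$$\limsup_n\|\mathsf M_n\|_{\rm HS}^2\le\frac T{2\pi}\lim_n\int_{-\pi/\Delta_n}^{\pi/\Delta_n}\ell_n^2=\frac T\pi\Big(\int_0^\pi(\tau_1-\tau_2\sqrt u)^2du+\frac{\tau_3^2\theta^2}4\Big)=2\tau^\top\mathcal I\tau.$$

The divergence equals $\frac12(\operatorname{tr}\mathsf M_n-\log\det(\mathrm{Id}+\mathsf M_n))=(\frac14+o(1))\|\mathsf M_n\|_{\rm HS}^2$. This proves (2.5).

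The divergence decreases under measurable maps and is lower semicontinuous under weak convergence. An estimator with a faster rate would, after normalization, have two distinct Dirac limits under $\eta$ and $\eta+R_n\tau$ for a suitable $\tau$. This contradicts (2.5). For the last claim, the limits of $R_n^{-1}(\hat\eta_n-\eta)$ are $N(\tau,\Sigma)$ and $N(0,\Sigma)$. Hence $\Sigma$ is invertible and $\tau^\top\Sigma^{-1}\tau\le\tau^\top\mathcal I\tau$ for all $\tau$. ∎

*Proof of Theorem 2.8.* Both processes are stationary and Gaussian, with spectral densities $f^{(j)}=(2\pi)^{-1}\|\psi\rho^{(j)}g_{i\omega}\|^2$. These are positive and continuous. By Lemmas B.1, B.2 and 3.3(2), $f^{(j)}/f\to\rho^{(j)}(y^*)^2$ as $|\omega|\to\infty$. So $f^{(j)}\asymp f$.

On the support of $\psi(\rho^{(1)}-\rho^{(2)})$, we have $|y|-r\ge c$. Lemmas B.1 and A.1 then give $|f^{(2)}/f^{(1)}-1|\lesssim e^{-c\sqrt{|\omega|}}$.

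Fix any finite set of times in $[0,T]$, and orthonormalize the corresponding exponentials in $L^2(f^{(1)})$. As above, the second covariance matrix takes the form $\mathrm{Id}+\mathsf M$. Its eigenvalues lie between the infimum and the supremum of $f^{(2)}/f^{(1)}$. Since (D.2) holds for $f^{(1)}$ up to a constant, Bessel's inequality gives

$$\|\mathsf M\|_{\rm HS}^2\lesssim\int(f^{(2)}/f^{(1)}-1)^2\,d\omega<\infty.$$

Thus the finite-dimensional Kullback–Leibler divergences are uniformly bounded, and by symmetry this holds in both directions. The two path laws therefore have finite divergence from each other, so they are equivalent. ∎

## References

[1] R. Altmeyer and M. Reiß. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* 31, 2021.

[2] M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* 130, 2020.

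[3] S. Castruccio. A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond. arXiv:2612.10006, 2026.

[4] C. Chong. High-frequency analysis of parabolic stochastic PDEs. *Ann. Statist.* 48, 2020. arXiv:1806.06959.

[5] C. Chong. High-frequency analysis of parabolic stochastic PDEs with multiplicative noise: Part I. arXiv:1908.04145, 2019.

[6] I. Cialenco and Y. Huang. A note on parameter estimation for discretely sampled SPDEs. *Stoch. Dyn.* 20, 2020.

[7] R. Dahlhaus. Small sample effects in time series analysis: a new asymptotic theory and a new estimate. *Ann. Statist.* 16, 1988.

[8] S. Fu and Z. Zhang. Recovery of the time-dependent source term in the stochastic fractional diffusion equation with heterogeneous medium. arXiv:2004.03634, 2020.

[9] F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. *Electron. J. Stat.* 15, 2021.

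[10] M. Ikehata. An inverse source problem for the heat equation and the enclosure method. *Inverse Problems* 23, 2007.

[11] J. Jacod and P. Protter. *Discretization of Processes.* Springer, 2012.

[12] M. Lassas, L. Päivärinta and E. Saksman. Inverse scattering problem for a two dimensional random potential. *Comm. Math. Phys.* 279, 2008.

[13] Y. Li, Y. Hu and L. Yan. Exact temporal variations and parameter estimation for space–time fractional stochastic heat equations driven by multiplicative noise. arXiv:2610.04564, 2026.

[14] H. Liu and S. Ma. Inverse problem for a random Schrödinger equation with unknown source and potential. arXiv:2005.04984, 2020.

[15] P. Malliavin and M. E. Mancino. A Fourier transform method for nonparametric estimation of multivariate volatility. *Ann. Statist.* 37, 2009.

[16] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[17] N. S. Pillai. Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959, 2026.

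[18] A. V. Skorokhod and M. I. Yadrenko. On absolute continuity of measures corresponding to homogeneous Gaussian fields. *Theory Probab. Appl.* 18, 1973.

[19] M. L. Stein. Fixed-domain asymptotics for spatial periodograms. *J. Amer. Statist. Assoc.* 90, 1995.

[20] S. R. S. Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.* 20, 1967.

[21] J. B. Walsh. An introduction to stochastic partial differential equations. In *École d'Été de Probabilités de Saint-Flour XIV*, Lecture Notes in Math. 1180. Springer, 1986.

[22] F. Y. M. Wan and H. C. Tuckwell. The response of a spatially distributed neuron to white noise current injection. *Biol. Cybernet.* 33, 1979.
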